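# Consistency and Robustness of Randomized Knapsack with Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized algorithms for the proportional online knapsack problem with removal. Gehnen, Güven, Hächler, Komm, and Královič proved a lower bound of $p\approx1.26958$ on their competitive ratio. We strengthen this theorem to a trade-off between consistency and robustness that holds for any kind of prediction. Their bound is the case in which the two ratios are equal, and we do not raise it there. For every consistency $c$ with $4-2\sqrt2<c<p$, we strictly improve the known lower bounds on the robustness. For $1<c\le 8-4\sqrt3$, we show that the optimal robustness is exactly $c/(2\sqrt{c-1})$ if the prediction may describe the whole instance. We also show that, without predictions, $p$ is the exact competitive ratio on instances in which no two items before the last one fit together.

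**Keywords and phrases** Online algorithms, knapsack problem, randomization, predictions

## 1 Introduction

In the proportional knapsack problem, the task is to select items of maximum total weight without exceeding a given capacity. In the online version with removal, the items are revealed one by one. An algorithm may discard a packed item at any time, but it can never recover an item that it has discarded or rejected.

Randomization helps because it lets the algorithm hedge between a heavy item, which is profitable now, and a light one, which may combine well with a later item. A prediction suggests how to bias this choice, but a wrong prediction makes the bias costly. In this paper, we quantify that cost.

### 1.1 Preliminaries

An instance $I$ is a finite sequence of items with weights in $(0,1]$, and the knapsack has capacity $1$. We identify items with their weights. The *load* of an algorithm is the total weight it currently holds, and its *profit* is its final load. We write $\mathrm{Opt}(I)$ for the optimal profit. Instances are fixed independently of the random choices of the algorithm. A randomized algorithm is *$c$-competitive* if its expected profit is at least $\mathrm{Opt}(I)/c$ on every $I$.

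A *kind of prediction* assigns a correct prediction to every instance. The algorithm receives a prediction, correct or not, before the first item. It is

- *$c$-consistent* if its expected profit is at least $\mathrm{Opt}(I)/c$ whenever the prediction is correct, and
- *$r$-robust* if its expected profit is at least $\mathrm{Opt}(I)/r$ for every instance and every prediction.

Running time is not restricted. Throughout, $a:=(3-\sqrt5)/2$, and $p\approx1.26958$ is the unique solution in $(1,2-a)$ of
$$p-1=a\,\mathrm e^{a+p-2}. \tag{1}$$

### 1.2 Related Work

Iwama and Taketomi [4] showed that the optimal deterministic competitive ratio is the golden ratio. Han, Kawase, and Makino [3] gave a $10/7$-competitive randomized algorithm and a lower bound of $5/4$.

The closest work is that of Gehnen et al. [2], which contains three results relevant here.

- No randomized algorithm is better than $p$-competitive [2, Theorem 1]. Their constant is written differently, but it is the solution of (1).
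- For $1<c\le5/4$ and any kind of prediction, consistency strictly better than $c$ forces robustness at least $c/(2\sqrt{c-1})$ [2, Theorem 5].
- For $1<c\le10/7$, a prediction of an optimal solution allows consistency $c$ with robustness $3c/(7(c-1))$ [2, Theorem 6].

They suggest that the technique behind the first result could improve the second, and they leave the gap between the last two results open. They also argue informally that a single round of decisions cannot yield more than $p$.

The notions of consistency and robustness go back to Lykouris and Vassilvitskii [5] and Purohit, Svitkina, and Kumar [6]. Fotakis et al. [1] recently studied deterministic algorithms for our problem with recourse and with known or predicted bounds on the weights.

### 1.3 Contribution

In Sections 2 and 3, we prove an inequality between consistency and robustness that holds for any kind of prediction and contains [2, Theorem 1] as a special case (Theorem 3). It is strictly stronger than both lower bounds of [2] for every consistency between $4-2\sqrt2\approx1.172$ and $p$. For example, the lower bound on the robustness of a $5/4$-consistent algorithm rises from $1.2696$ to $1.288$.

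The first round of our construction is that of [2]. The new ingredient is a second round, which forces another irreversible decision on an algorithm that kept the light item in the first.

We do not improve the general bounds for algorithms without predictions. We do prove that $p$ is the exact competitive ratio on instances in which no two items before the last fit together (Theorem 5). Hence no choice of items in the single-round format of [2] gives a larger bound.

In Section 4, we give a $c$-consistent algorithm with robustness $c/(2\sqrt{c-1})$ for every $1<c\le8-4\sqrt3\approx1.072$. It works on all instances and uses a prediction of the whole instance. This closes the gap left in [2] on that range. At $c=8-4\sqrt3$, the upper bound on the robustness drops from about $6.4$ to the optimal value $2$.

## 2 A Lower Bound Technique with Two Rounds

We use a weighted form of Yao's principle [7], in which one instance is subject to the consistency requirement.

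▶ **Lemma 1.** *Let instances $I_0,\dots,I_N$ be drawn with probabilities $\pi_0,\dots,\pi_N$, and suppose that every deterministic online algorithm has expected profit at most $V$. If a $c$-consistent and $r$-robust randomized algorithm exists, then*
$$\frac{\pi_0\,\mathrm{Opt}(I_0)}{c}+\sum_{i=1}^N\frac{\pi_i\,\mathrm{Opt}(I_i)}{r}\le V .$$

**Proof.** On every instance, supply the correct prediction for $I_0$. The expected profit is then at least the left-hand side. With the prediction fixed, the algorithm is a distribution over deterministic online algorithms, so its expected profit is at most $V$. ◀

The first round will present an item $x\le1/2$ and many items heavier than $1-x$, so that only one item can be kept. The second round is controlled by a probability $q$. We call $(x,q)$ *admissible* if
$$q=0\ \text{ and }\ 0<x\le\tfrac12,\qquad\text{or}\qquad 0<q<1\ \text{ and }\ x=\frac1{3+q}.$$
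For an admissible pair, let
$$w:=1-x+q^2x\qquad\text{and}\qquad \rho:=\frac{1-2x}{1-x-qx}\in[0,1). \tag{2}$$

▶ **Lemma 2.** *Let $(x,q)$ be admissible, and let $\varepsilon>0$ be sufficiently small. There is a random sequence $S$ of items with the following properties.*

1. *One outcome of $S$, called the main outcome, has probability $1-q$.*
2. *Every outcome contains a subset of weight exactly $1-x$.*
3. *A deterministic algorithm that starts $S$ holding a single item $y>1-x$ has expected profit at most $\max\{y,w\}+3\varepsilon$.*
4. *A deterministic algorithm that starts $S$ holding only $x$, or nothing, has expected profit at most $w+(1-q)x+3\varepsilon$.*

**Proof.** If $q=0$, let $S$ be the single item $1-x$. It does not fit together with any $y>1-x$, and $w+x=1$, so all four properties hold.

Now let $q>0$. Then $3x=1-qx$, and we assume $\varepsilon<qx/4$. The sequence $S$ starts with
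$$z_1:=x+2\varepsilon,\qquad z_2:=1-2x-\varepsilon .$$
Its third and last item is $b:=x+\varepsilon$ with probability $1-q$, and $b':=1-2x-2\varepsilon$ with probability $q$. Since $z_2+b=z_1+b'=1-x$, the first two properties hold.

Every item of $S$ is heavier than $x$. An algorithm that still holds $y>1-x$ after $z_2$ therefore ends with profit at most $y$. Every other algorithm holds at most two of $x,z_1,z_2$ at that point, because their sum is $1+\varepsilon$. Up to an additive $3\varepsilon$, its profit is bounded as follows.

| Held after $z_2$ | Last item $b$ | Last item $b'$ | Expectation |
|---|---|---|---|
| $x,z_1$ | $1-qx$ | $1$ | $1-q(1-q)x$ |
| $x,z_2$ | $1$ | $1-x+qx$ | $1-q(1-q)x$ |
| $z_1,z_2$ | $1-x$ | $1-x+qx$ | $w$ |

To verify the table, note that $x+z_1+b=1-qx+3\varepsilon$. The items $z_1,z_2,b$ do not fit together, and the two heaviest weigh $1-x+\varepsilon$ in total. Neither $x,z_2,b'$ nor $z_1,z_2,b'$ fit together, and in both cases the two heaviest weigh less than $2-4x=1-x+qx$.

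An algorithm that starts with $y$ can only keep $y$ or reach a subset of the last row, which proves the third property. The fourth follows from $1-q(1-q)x=w+(1-q)x\ge w$. ◀

## 3 Improved Lower Bound for Randomized Algorithms

We now attach the sequence $S$ to the first round. The probabilities below adapt the dual solution of [2] to the possibility that an algorithm abandons a heavy item during $S$.

▶ **Theorem 3.** *Suppose that, for some kind of prediction, a $c$-consistent and $r$-robust randomized algorithm exists. Let $(x,q)$ be admissible, let $\rho$ be as in* (2), *and assume*
$$1<r<2-\rho+(1-\rho)\ln(1-q^2). \tag{3}$$
*Then*
$$r-1\ \ge\ (1-q)\,\rho\left(\frac rc-1\right)+x\,(1-q^2)^{\rho}\,\mathrm e^{\rho+r-2}. \tag{4}$$

**Proof.** Define $v$ by
$$1-v=x(1-q^2)^\rho\,\mathrm e^{\rho+r-2}.$$
Since $1-w=x(1-q^2)$, condition (3) gives $w<v<1$. Choose points
$$1-x=y_0<y_1<\dots<y_n=v$$
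that include $w$ and whose consecutive differences are at most $\varepsilon$. For $1\le i\le n$, let $\kappa_i:=1-\rho$ if $y_i\le w$ and $\kappa_i:=1$ otherwise, and set
$$\beta_i:=\kappa_i\,\frac{y_i-y_{i-1}}{1-y_i}.$$
As $\varepsilon\to0$, the Riemann sum $\sum_i\beta_i$ converges to
$$(1-\rho)\ln\frac{x}{1-w}+\ln\frac{1-w}{1-v}=\ln\frac{x(1-q^2)^\rho}{1-v}=2-\rho-r .$$
Thus $\sigma:=1-\rho-\sum_i\beta_i$ converges to $r-1$, and it is positive for small $\varepsilon$.

All instances start with the prefix $(x,y_1,\dots,y_n)$, in which no two items fit together. They continue as follows.

- With probability $\sigma$, the instance ends. The optimal profit is $v$.
- With probability $\beta_i$, a last item $1-y_i$ arrives. The optimal profit is $1$.
- With probability $\rho$, the sequence $S$ from Lemma 2 arrives. The optimal profit is $1$.

We bound the expected profit of a deterministic algorithm according to the item it holds after the prefix. By telescoping,
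$$\sum_{i>j}\beta_i(1-y_i)=v-(1-\rho)y_j-\rho\max\{y_j,w\}\qquad\text{for }0\le j\le n. \tag{5}$$

Suppose that the algorithm holds $y_j$ with $j\ge1$. It can add the item $1-y_i$ exactly if $i\ge j$, and it gains nothing by exchanging $y_j$ for that item. By Lemma 2 and (5), its expected profit is at most
$$(1-\rho)y_j+\sum_{i\ge j}\beta_i(1-y_i)+\rho\max\{y_j,w\}+3\varepsilon\ \le\ v+4\varepsilon .$$

Suppose that it holds $x$ or nothing. By Lemma 2 and (5) with $j=0$, its expected profit is at most
$$
\begin{aligned}
&(1-\rho)x+\sum_{i\ge1}\beta_i(1-y_i)+\rho\bigl(w+(1-q)x\bigr)+3\varepsilon\\
&\qquad=v-(1-\rho)(1-2x)+\rho(1-q)x+3\varepsilon\ =\ v+3\varepsilon,
\end{aligned}
$$
where the last equality follows from the definition of $\rho$.

We apply Lemma 1, taking for $I_0$ the instance that ends with the main outcome of $S$. It has probability $(1-q)\rho$, so
$$\frac{(1-q)\rho}{c}+\frac{\sigma v+1-\sigma-(1-q)\rho}{r}\le v+4\varepsilon .$$
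Multiplying by $r$ and letting $\varepsilon\to0$ gives
$$(1-q)\rho\left(\frac rc-1\right)+2-r\le v .$$
Substituting the definition of $v$ yields (4). ◀

An algorithm without predictions corresponds to $c=r$. For $(x,q)=(a,0)$ we have $\rho=a$, and (4) becomes $r-1\ge a\mathrm e^{a+r-2}$. The difference of the two sides is increasing on $[1,2-a]$, so we recover the bound $r\ge p$ of [2]. For smaller consistency, we obtain strictly more.

▶ **Corollary 4.** *For every $c$ with $4-2\sqrt2<c<p$, there is an $\eta>0$ such that, for any kind of prediction, every $c$-consistent randomized algorithm has robustness at least*
$$\max\left\{p,\ \frac{c}{2\sqrt{c-1}}\right\}+\eta .$$

**Proof.** It suffices to find, for each of the two values of $r$ in the maximum, an admissible pair for which (3) holds and (4) fails. By continuity, Theorem 3 then excludes a slightly larger robustness, and with it every smaller one.

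For $r=p$, take $(x,q)=(a,0)$. Condition (3) holds, and (4) fails by (1) because $p/c>1$.

For the other value, let $t:=\sqrt{c-1}$, so that $r=(1+t^2)/(2t)$. Take $q=0$ and $x=t/(1+t)$, which gives $\rho=1-t$. The assumption on $c$ implies $\sqrt2-1<t<1$, and hence $1<r<1+t$, which is (3). Since $\mathrm e^{r-1-t}>r-t$, the right-hand side of (4) is strictly larger than
$$(1-t)\left(\frac1{2t}-1\right)+\frac{t}{1+t}\cdot\frac{1-t^2}{2t}=\frac{(1-t)^2}{2t}=r-1 .$$
Thus (4) fails. ◀

Corollary 4 only needs $q=0$. For explicit values, we use the second round with $q=1/8$, so that $x=8/25$ and $\rho=9/16$. For $1<r<1.43$, Theorem 3 then states that
$$r-1\ \ge\ \frac{63}{128}\left(\frac rc-1\right)+\mathrm e^{\,r-2.585792\ldots}. \tag{6}$$
This inequality fails for each pair $(c,r)$ in the following table, so the robustness must exceed the listed value of $r$.

| Consistency $c$ | Lower bound from [2] | New lower bound $r$ | Right-hand side of (6) |
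|---|---|---|---|
| 1.20 | 1.3416 | **1.357** | 0.35704 |
| 1.22 | 1.3005 | **1.327** | 0.32716 |
| 1.24 | 1.2696 | **1.300** | 0.30025 |
| 1.25 | 1.2696 | **1.288** | 0.28810 |
| 1.26 | 1.2696 | **1.276** | 0.27613 |

We next show that, without predictions, the first round cannot be improved by choosing other items. Call an instance *single-round* if no two items before the last one fit together. The distribution used below is essentially the primal solution of [2, Theorem 2]. We show that it works for arbitrary weights and that it can be maintained online.

▶ **Theorem 5.** *On single-round instances, the optimal competitive ratio of randomized algorithms without predictions is exactly $p$.*

**Proof.** For $q=0$, the proof of Theorem 3 uses only single-round instances, which gives the lower bound.

For the upper bound, suppose first that no two items seen so far fit together. Let $y_1<\dots<y_k=v$ be their distinct weights; repeated weights are rejected. With $K:=(1-v)/p$, the algorithm holds a single item $Y$ such that
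$$\Pr[Y\le y_i]=\frac K{1-y_i}\qquad\text{for }i<k .$$

This distribution can be maintained by exchanging the held item for the new one with a suitable probability, provided that the probability of an old item never increases. A new item below $v$ only takes probability from its successor in the sorted order. A new maximum decreases $K$, and with it the probabilities of $y_1,\dots,y_{k-1}$. It changes the probability of the old maximum from $1-K/(1-y_{k-1})$ to at most $1/p-K/(1-y_{k-1})$, where the subtracted term is absent if $k=1$. So the condition holds.

We claim that $\mathbb E[Y]\ge v/p$. This is clear if $k=1$ or $v=1$. Otherwise,
$$\mathbb E[Y]=v-KG,\qquad\text{where}\qquad G:=\sum_{i<k}\frac{y_{i+1}-y_i}{1-y_i}.$$
Let $z:=1-y_2$. Since $y_1>z$, the first term of $G$ is at most $1-z/(1-z)$. The remaining terms sum to at most $\int_{y_2}^v\frac{\mathrm dy}{1-y}=\ln\frac z{1-v}$. The function $1-z/(1-z)+\ln z$ attains its maximum $a+\ln a$ at $z=a$. By (1) and $\ln u\le u-1$, it follows that
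$$G\le a+\ln\frac a{1-v}=2-p+\ln\frac{p-1}{1-v}\le\frac{(p-1)v}{1-v}.$$
This proves the claim, and it settles all instances in which no two items fit together.

If an item $b$ fits together with an earlier item, it is the last one, and the algorithm adds it whenever possible. Let $y_j$ be the heaviest earlier item that fits together with $b$. The optimal profit is $\max\{v,y_j+b\}$. If $j=k$, the algorithm gains $b$, as does the optimum. Otherwise, its expected gain is
$$\frac{Kb}{1-y_j}=\frac1p\left(b-\frac{b\,(v-y_j)}{1-y_j}\right)\ge\frac{\max\{0,\;y_j+b-v\}}p .$$
Together with the claim, this proves the theorem. ◀

## 4 An Optimal Algorithm with Predictions for Small Consistency

We return to arbitrary instances. The algorithm of [2, Theorem 6] either follows the prediction or ignores it, and its analysis assigns no profit to following a wrong prediction. Our algorithm fills the unused space while it follows the prediction. It also chooses the probability of following according to the predicted instance.

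▶ **Theorem 6.** *Let $1<c\le8-4\sqrt3$. With a prediction of the whole instance, there is a $c$-consistent randomized algorithm with robustness $c/(2\sqrt{c-1})$. No kind of prediction allows a $c$-consistent algorithm with smaller robustness.*

**Proof.** The lower bound follows by applying [2, Theorem 5], as stated in Subsection 1.2, to values $c'>c$ that tend to $c$.

For the upper bound, let
$$\lambda:=1-\frac1c\le\frac{2-\sqrt3}4,\qquad g:=2\sqrt{\lambda(1-\lambda)}=\frac{2\sqrt{c-1}}c\le\frac12 .$$
We must obtain a fraction $1-\lambda$ of the optimum on the predicted instance and a fraction $g$ on every instance. Call an item *light* if its weight is at most $1/2$, and *heavy* otherwise.

Let the predicted instance have $n$ items. For its first $t$ items, let $W_t$ be the optimal profit, $s_t$ the total weight of the light items, and $v_t$ the largest heavy item, if there is one. The algorithm draws one of at most three deterministic strategies and follows it as long as the input agrees with the prediction.

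**Behavior after a deviation.** From the first item that disagrees with the prediction or goes beyond it, all strategies use the same rule. If the load is at least $1/2$, the new item is rejected. Otherwise, a light item is added, and a heavy item replaces the contents of the knapsack.

We will ensure that at every time $t\in\{0,\dots,n\}$ on the predicted instance, one of the following holds.

- **(A)** The expected load is at least $g$.
- **(B)** Every strategy has load at least $s_t$. Moreover, for some $\gamma\in[0,1/2]$ and $u\ge1/2$, the load is at least $u$ with probability at least $\gamma$, and $(1-\gamma)s_t+\gamma u\ge gW_t$.

This implies the claimed robustness. To see this, let $t$ be the length of the longest common prefix of the input and the prediction. No load decreases after time $t$, so (A) suffices. In case (B), let $b$ be the total weight of the remaining input. If one of its items is heavy, or if $s_t+b\ge1/2$, every strategy ends with load at least $1/2\ge g$. Otherwise, the expected profit is at least
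$$(1-\gamma)(s_t+b)+\gamma u\ge g(W_t+b),$$
and the optimal profit is at most $W_t+b$.

From now on, we only consider the predicted instance.

**The following strategy.** Fix an optimal solution $J$. Strategy $F$ adds each new item and then, while the capacity is exceeded, discards a heaviest held item outside $J$. Its profit is $W_n$.

Once $F$ has discarded an item $z$, its load stays above $1-z$. It suffices to check this for the smallest weight $z$ discarded so far. Consider the last step in which an item of this weight was discarded. At the end of that step, the load exceeds $1-z$, and all held items outside $J$ weigh at most $z$. By the choice of $z$ and of the step, none of the items held then has been discarded since.

Call a time $t$ *low* if the load of $F$ is below $1/2$. At a low time, $F$ has therefore discarded no light item and every heavy item. Its load is $s_t$, and
$$s_t>1-y\qquad\text{for every heavy item $y$ seen so far.} \tag{7}$$

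Each of our other strategies will, at every time, either agree with $F$ or hold a heavy item. Hence (A) holds at all times that are not low. At low times before the first heavy item, we have $s_t=W_t$, so (B) holds with $\gamma=0$. If there is no heavy item at all, we simply use $F$.

For times from the first heavy item on, define the nondecreasing sequence
$$\gamma_t:=\min\left\{\frac12,\ \frac{\lambda}{1-v_t}\right\},$$
with $\gamma_t=1/2$ if $v_t=1$. Call such a time *bad* if it is low and
$$(1-\gamma_t)s_t+\gamma_tv_t<gW_t .$$

**Case 1: no time is bad.** Strategy $H$ agrees with $F$ until the first heavy item arrives, and from then on holds $v_t$. We choose $H$ with probability $\gamma_n$ and $F$ otherwise.

At each remaining low time, we have $v_t>s_t$ and $\gamma_n\ge\gamma_t$. Since the time is not bad, (B) holds with $\gamma=\gamma_n$ and $u=v_t$. As $W_n\le1$, the expected profit is
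$$(1-\gamma_n)W_n+\gamma_nv_n\ge\bigl(1-\gamma_n(1-v_n)\bigr)W_n\ge(1-\lambda)W_n .$$

**Case 2: there is a first bad time $\tau$.** We write $s,v,W,\gamma$ for the values at time $\tau$. By (7), we have $s+v>1$. So $\gamma=1/2$ would contradict that $\tau$ is bad, and thus $\gamma=\lambda/(1-v)<1/2$. By the Cauchy–Schwarz inequality,
$$\frac{(1-\gamma)(1-v)+\gamma v}{v}=\frac{1-\lambda}{v}+\frac{\lambda}{1-v}-1\ge\bigl(\sqrt{1-\lambda}+\sqrt\lambda\bigr)^2-1=g .$$
Since $\tau$ is bad, it follows that $(1-\gamma)(s+v-1)<g(W-v)$. Using $1-\gamma\ge g$, we obtain
$$s+v-1<W-v . \tag{8}$$

Let $X$ be an optimal solution for the first $\tau$ items. It contains a heavy item $y$, because otherwise $W\le s$ and $\tau$ would not be bad. Let $E$ be the set of light items among the first $\tau$ items that are not in $X$. Its weight is $e=s+y-W$. From (7), (8), and $y\le v$, we get
$$1-W<e<1-v . \tag{9}$$

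We use two strategies besides $F$.

- Strategy $C$ agrees with $F$ until $y$ arrives. From then on, it holds exactly the items of $X$ seen so far.
- Strategy $H'$ agrees with $F$ until the first heavy item arrives. From then on, at time $t$ it holds $v_{\min\{t,\tau\}}$ and the items of $E$ seen so far.

The light items they need are available because $F$ discards no light item up to time $\tau$. Strategy $H'$ respects the capacity by (9). We choose each of $C$ and $H'$ with probability $\gamma$, and $F$ with probability $1-2\gamma$.

At each remaining low time $t<\tau$, every strategy has load at least $s_t$, and $H'$ has load at least $v_t$. Since $t$ is not bad and $\gamma\ge\gamma_t$, property (B) holds with $u=v_t$.

From time $\tau$ on, the loads of $C$ and $H'$ sum to $W+v+e$, which exceeds $1+v$ by (9). The load of $F$ exceeds $1-v$, because $F$ has discarded $v$. The expected load is therefore at least
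$$(1-2\gamma)(1-v)+\gamma(1+v)=(1-v)+\frac{2\lambda}{1-v}-3\lambda\ge2\sqrt{2\lambda}-3\lambda\ge2\sqrt\lambda\ge g,$$
where we used $3\sqrt\lambda<0.78<2\sqrt2-2$. So (A) holds at all these times. Finally, the expected profit is at least
$$(1-2\gamma)W_n+\gamma(1+v)\ge\bigl(1-\gamma(1-v)\bigr)W_n=(1-\lambda)W_n ,$$
which proves consistency. ◀

For $8-4\sqrt3<c<10/7$, one can choose at random between the algorithm of Theorem 6 with consistency $8-4\sqrt3$ and the $10/7$-competitive algorithm of [3]. This achieves every point $(1/c,1/r)$ on the segment from $\bigl((2+\sqrt3)/4,\,1/2\bigr)$ to $(0.7,0.7)$. Apart from the common endpoint, this segment lies strictly above the segment from $(1,0)$ to $(0.7,0.7)$ given by [2, Theorem 6], although it uses a more detailed prediction.

## 5 Conclusion and Future Work

We extended the lower bound $p\approx1.26958$ to a trade-off between consistency and robustness, which improves the known lower bounds for $4-2\sqrt2<c<p$. For $1<c\le8-4\sqrt3$ and unrestricted predictions, we determined the trade-off exactly.

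The bound $c/(2\sqrt{c-1})$ is thus tight up to $c\approx1.072$ and not tight beyond $c\approx1.172$. It remains open where it ceases to be tight, and whether a shorter prediction suffices for Theorem 6.

The optimal competitive ratio without predictions also remains open. By Theorem 5, any lower bound above $p$ needs instances in which two items before the last one fit together. Our two-round instances are of this kind, but for $c=r$, inequality (6) gives only about $1.268$.
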